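# Benign Overfitting in Two-Layer Transformers: Corrected Error Bounds and a Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

A transformer can fit noisy labels and still classify new data well. Zhang, Wu, Li and Liu (2025) state a three-phase theorem describing this behavior for a two-layer model. We show that their theorem is false as printed, so it cannot be proved at full strength. We then give a short, self-contained proof of a corrected version. After the conditions on the step size and initialization are changed, the bounds of the first two phases hold, and the third phase holds with a different exponent and stopping time. The proof does not need to determine what the attention layer learns: the query of a fresh noise token always gives the signal a constant share of attention, except with exponentially small probability.

## 1 Introduction

Benign overfitting is the combination of a near-perfect fit to noisy training data with near-optimal test error (Bartlett et al., 2020). Zhang, Wu, Li and Liu (2025), henceforth ZWLL, study it for softmax attention with trained query, key and value matrices. Their main result, Theorem 4.1 there, bounds the test error in three phases of training. Their argument imports its estimates on the training trajectory from the stage-by-stage analysis of Jiang et al. (2024), whose model has no label flips and has noise orthogonal to the signals.

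**Our contributions.**

- We give counterexamples to the printed theorem (Proposition 4.4). The Phase 3 test bound fails even if all the upper bounds on the hyperparameters are tightened.
- We prove a corrected theorem (Theorem 4.2), citing only standard concentration inequalities. For the data model as ZWLL define it, the proof allows attention to move far from uniform.
- We cover labels that disagree with the signal at any fixed rate $\alpha<1/2$. This case needs a much smaller query and key initialization.
- The same argument corrects the companion lower bound for harmful overfitting (Theorem 4.3).

## 2 Related Work

**Benign overfitting in linear models and shallow networks.** Several of our tools come from this literature. Combining the descent lemma with a lower bound on the gradient in one fixed direction is the proxy Polyak–Łojasiewicz method of Frei and Gu (2021) and Frei et al. (2022). The signal–noise decomposition is due to Cao et al. (2022). Our comparison of samples in Appendix B.2 is a variant of the loss-ratio arguments of Chatterji and Long (2021) and Kou et al. (2023).

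**Benign overfitting in attention models.** The closest work besides ZWLL is Jiang et al. (2024), from which we take the reduction to query vectors, key vectors and scalar values. J. Zhang et al. (2026) extend that analysis to adversarial training, including a regime of nearly uniform attention. Magen et al. (2024) and Sakamoto and Sato (2025) allow a small flip rate in models with a tunable query. Deora et al. (2023) analyze attention training through smoothness and realizability. We have not seen the fresh-query argument of Lemma 5.3 used to bypass the attention dynamics.

## 3 Problem Setup

**Notation.** We write $\varphi(z)=1/(1+e^{-z})$ and $\ell(z)=\log(1+e^{-z})$. Unmarked norms are Euclidean or Frobenius. The constants $c,C',C_1,C_2$, and those in $O(\cdot)$ and $\lesssim$, may depend on $\alpha$ and on the constants in the hypotheses on $\|\upsilon\|$ and $N\,\mathrm{SNR}^2$. The large constant $C$ of Assumption 4.1 is chosen last. We write $o(1)$ for a quantity that tends to zero as $C\to\infty$, uniformly in the remaining parameters.

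**Definition 3.1 (Data generation model).** Fix orthogonal vectors $\mu_+,\mu_-\in\mathbb R^d$ of common norm $\mu$. Draw $\hat y$ uniformly from $\{\pm1\}$, and obtain $y$ by flipping it with probability $\alpha$. The input is $X=(x_1,x_2)=(\mu_{\hat y},\xi)$, where $\xi\sim\mathcal N(0,\sigma^2I_d)$ is independent of the labels. Put $\mathrm{SNR}=\mu/(\sigma\sqrt d)$.

ZWLL's definition sets $x_1=\mu_y$. This makes the flips invisible: the law of $(X,y)$ is then our law with $\alpha=0$. Their discussion of the Bayes error presumes $x_1=\mu_{\hat y}$. Definition 3.1 covers both readings.

**Two-layer transformer.** Let $Q,K\in\mathbb R^{d\times m}$ be the query and key matrices, $W_V$ the value matrix, and $\upsilon$ the linear layer. Put $\nu=\|\upsilon\|$ and $w=W_V\upsilon/\nu$. The model used in ZWLL's proofs is

$$
f(X)=\nu\big(a\langle w,x_1\rangle+b\langle w,x_2\rangle\big),\qquad a=\varphi(\Lambda_1)+\varphi(\Lambda_2),\qquad b=2-a,
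$$

where $\Lambda_l=x_l^\top QK^\top(x_1-x_2)$. In their notation, $a=S_{11}+S_{21}$.

**Training algorithm.** Given $N$ independent samples, run gradient descent with step $\eta$ on
$$L_S=\frac1N\sum_i\ell(y_if(X_i)).$$
The entries of $Q,K$ start as independent $\mathcal N(0,\sigma_k^2)$ variables, and those of $W_V$ as independent $\mathcal N(0,\sigma_v^2)$ variables. ZWLL call $\upsilon$ learnable, but their update rules leave it fixed, and we follow the rules. Training is then ordinary gradient descent on $\theta=(w,Q,K)$, with $w_0\sim\mathcal N(0,\sigma_v^2I_d)$.

We distinguish the test error $\mathrm{Err}=\mathbb P(yf(X)\le0)$ from the test loss $L_{\mathcal D}=\mathbb E\,\ell(yf(X))$. ZWLL use the first for benign overfitting and the second for harmful overfitting.

## 4 Main Results

Fix $\epsilon\in(0,1]$ and $\delta\in(0,1/2)$. The scales of the data are

$$
h=\max\{1,\mathrm{SNR}\},\quad R=h\sigma\sqrt d,\quad \lambda=\mu^2+\frac{\sigma^2d}{N},\quad P=\frac{Nh^2}{\epsilon},\quad \iota=\log\frac N\delta .
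$$

The scales of the initialization are

$$
k=\sigma_kR,\quad \beta=k^2(m+\iota),\quad \tau_*=(1+\beta)^{-1/2},\quad \zeta=k^2(\sqrt m+P)+\frac P{\sqrt d}.
$$

We measure time by $\tau_t=\eta\lambda t$.

**Assumption 4.1.** For a sufficiently large constant $C$:

1. $d\ge(Nh/\epsilon)^4$ and $m\le d$.
2. $N\ge C\iota$.
3. $\alpha\in[0,1/2)$ is fixed.
4. $\nu=\Theta(1)$.
5. $\eta R^2\le 1/(CP(P+\beta))$.
6. $\sigma_vR\sqrt\iota\le\tau_*/C$.
7. $k^2(\sqrt m+P)\le1/(C\iota)$.

In addition, one of the following holds.

- **Case A:** $\alpha=0$. Here put $\chi=1+N\,\mathrm{SNR}^2$.
- **Case B:** $\beta\le\exp(-C\chi^2\log^2(e/\epsilon))$, where $\chi=1+\alpha N\,\mathrm{SNR}^2$.

For a suitable constant $C_1$, define

$$
T_1=\frac{C_1\sigma_v\mu\sqrt\iota}{\eta\lambda},\qquad T_2=\frac1{\eta\lambda},\qquad T_3=\Big\lceil\frac{C_1\chi}{\eta\lambda\epsilon}\Big\rceil .
$$

**Theorem 4.2 (Benign overfitting).** Suppose Assumption 4.1 holds and $N\,\mathrm{SNR}^2=\Omega(1)$, so that $\lambda=\Theta(\mu^2)$. With probability at least $1-\delta$:

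- **(Phase 1: Initialization)** For $t\le T_1$, $\mathrm{Err}(\theta_t)\le\alpha+O(1)$.
- **(Phase 2: Signal learning)** For $T_1<t\le T_2$,
$$\mathrm{Err}(\theta_t)\le\alpha+C'\exp\big(-c\,\eta^4\mu^8(t-T_1)^2(t-T_1-1)^2\,\mathrm{SNR}^2\big).$$
- **(Phase 3: Convergence)** We have $L_S(\theta_{T_3})\le\epsilon$. For $T_2<t\le T_3$, we have $L_S(\theta_t)\lesssim\chi/\tau_t$ and
$$\mathrm{Err}(\theta_t)\le\alpha+C'\exp\Big(-c\min\Big\{\frac{\tau_*^2}{\sigma_v^2\sigma^2d},\frac{h^2}{\zeta}\Big\}\Big)\le\alpha+(\delta/N)^{h^2}.$$

**Theorem 4.3 (Harmful overfitting).** Suppose Assumption 4.1 holds in Case B and $N\,\mathrm{SNR}^2=O(1)$, so that $T_3=\Theta(N/(\eta\epsilon\sigma^2d))$. With probability at least $1-\delta$, $L_S(\theta_{T_3})\le\epsilon$ and

$$|L_{\mathcal D}(\theta_t)-\log2|\lesssim N\,\mathrm{SNR}^2\log(e/\epsilon)+o(1)\qquad(t\le T_3).$$

The lower bound in ZWLL's Theorem 4.2 is approximately $0.4839(1-\alpha)+0.9580\,\alpha$. In the setting of Theorem 4.3, with $N\,\mathrm{SNR}^2\log(e/\epsilon)$ small enough, it therefore holds for $\alpha\le0.44$ and fails for $\alpha\ge0.45$.

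### 4.1 Comparison with Prior Works

In place of items 5–7, ZWLL assume

$$
\eta,\ \sigma_k^2\le\min\{\sigma^2d,\mu^2\}\frac{N^2}{\epsilon^2},\qquad \sigma_v\le\min\{\sigma\sqrt d,\mu\}\frac{\epsilon}{\nu N}. \tag{1}
$$

They take $T_3=\Theta(1/(\eta\epsilon\mu^2))$, where we read their $n^{-1}$ as $\eta^{-1}$. On $(T_2,T_3]$ they claim $L_S\le\epsilon$ and

$$
\mathrm{Err}(\theta_t)\le\alpha+C'\exp\big(-c\,\eta^4(t-T_2)^4\mu^6\,\mathrm{SNR}^2/\sigma_v^2\big). \tag{2}
$$

**Proposition 4.4 (Counterexamples).** Each of the following occurs under ZWLL's assumptions.

1. For either reading of the data model, the probability that (2) holds throughout Phase 3 tends to zero as $\sigma_v\to0$.
2. With probability at least $1-\delta$, $L_S>\epsilon$ at the first step after $T_2$. If $\alpha>0$ in Definition 3.1, this can persist through their $T_3$.
3. Their Phase 2 bound fails with probability at least $1/3$.

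Thus both Phase 3 claims and the conditions (1) must change. Theorem 4.2 keeps the SNR threshold, the form of the first two bounds and the order of $T_2$. Its lower bound on $d$ follows from the printed one. It also keeps the printed order of $T_3$ when $N\,\mathrm{SNR}^2=\Theta(1)$, and in Case B when $\alpha=0$.

We do not show that our other changes are necessary. These are the exact form of items 5–7, the condition $m\le d$, the dependence of $T_1$ on $\sigma_v$, the factor $\chi$ in Case A, and the small initialization in Case B. That last condition keeps attention nearly uniform on the training set.

Case A admits, up to logarithms, the scale $k^2\approx m^{-1/2}$ at which Jiang et al. (2024) show attention concentrating on the signal. They allow a larger step and more tokens, and they describe the learned attention. Our proof is shorter mainly because it needs no growth rates for the attention logits.

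## 5 Proof Techniques

A *token* means one of $\mu_+,\mu_-,\xi_1,\dots,\xi_N$. We work on the concentration event of Lemma A.1, which has probability at least $1-\delta$. Put

$$
z_i=\frac{y_if(X_i)}\nu,\quad g_i=\nu\varphi(-\nu z_i),\quad U_t=\max_{\text{tokens }x}|\langle w_t,x\rangle|,\quad D^2=\frac N{\epsilon\sigma^2d},\quad\omega=\sigma R\sqrt\iota .
$$

Then

$$
-\nabla_wL_S=\frac1N\sum_ig_iy_i(a_i\mu_{\hat y_i}+b_i\xi_i). \tag{3}
$$

Appendix A checks the following consequences of Assumption 4.1:

$$
\begin{gathered}
R^2D^2=P,\qquad\lambda D^2\ge1,\qquad\eta T_3\lesssim D^2,\qquad\eta\lambda=o(1),\\
\zeta\iota\le2/C,\qquad1+\beta\lesssim\zeta\sqrt d,\qquad U_0+\omega D^2=o(\tau_*),\qquad\omega=o(\lambda).
\end{gathered}\tag{4}
$$

### 5.1 Key Technique 1: Convergence from the Value Gradient Alone

**Lemma 5.1 (Descent).** Up to time $T_3$, we have $L_S\le1$, $\|\theta_t-\theta_0\|\le\sqrt{2\eta t}\lesssim D$, and
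$$L_S(\theta_{t+1})\le L_S(\theta_t)-\tfrac\eta2\|\nabla L_S(\theta_t)\|^2 .$$

*Proof.* Since $U_0=o(1)$, we have $L_S(\theta_0)\le1$. Consider the ball of radius $\sqrt{2\eta T_3}+D$ about $\theta_0$, and put $H=\sqrt{P+\beta}$. On this ball, every token satisfies $|\langle w,x\rangle|\lesssim\sqrt P$ and $\|Q^\top x\|,\|K^\top x\|\lesssim H$.

The product rule gives $\|\nabla a_i\|\lesssim RH$ and $\|\nabla^2a_i\|_{\rm op}\lesssim R^2H^2$. Hence
$$\|\nabla L_S\|\lesssim RH\sqrt P,\qquad\|\nabla^2L_S\|_{\rm op}\lesssim R^2H^2P .$$
By item 5, the Hessian norm is at most $1/\eta$ and a step has length at most $D$.

If $\|\theta_t-\theta_0\|\le\sqrt{2\eta t}$, the next step therefore stays in the ball, and Taylor's theorem gives the descent inequality. Cauchy–Schwarz closes the induction:
$$\|\theta_{t+1}-\theta_0\|^2\le(t+1)\eta^2\sum_{r\le t}\|\nabla L_S(\theta_r)\|^2\le2\eta(t+1).\qquad\square$$

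**Lemma 5.2 (Loss decay).** Let $t\le T_3$ and let $u$ satisfy $\|u\|^2\lesssim\chi/\lambda$. Suppose that at all times before $t$, and for all $i$,
$$z_i\ge-O(1),\qquad y_i\langle u,a_i\mu_{\hat y_i}+b_i\xi_i\rangle\ge\tfrac12 .$$
Then $L_S(\theta_t)\le(1+c\tau_t/\chi)^{-1}$.

*Proof.* The first condition gives $g_i\gtrsim\ell(\nu z_i)$. Pairing (3) with $u$ gives $\|\nabla L_S\|\gtrsim L_S\sqrt{\lambda/\chi}$. By Lemma 5.1, each step lowers $L_S$ by at least $c\eta\lambda L_S^2/\chi$. It therefore raises $1/L_S$ by at least $c\eta\lambda/\chi$. $\square$

### 5.2 Key Technique 2: A Fresh Query Attends to the Signal

**Lemma 5.3.** Suppose $\|\theta-\theta_0\|\lesssim D$ and $V:=\min_{j=\pm1}j\langle w,\mu_j\rangle>0$. Then
$$\mathrm{Err}(\theta)\le\alpha+4\exp\Big(-\frac{ch^2}\zeta\Big)+2\exp\Big(-\frac{V^2}{128\sigma^2\|w\|^2}\Big).$$

*Proof.* On a test input $(\mu_j,\xi)$, the logit of the noise query is
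$$\Lambda_2=\xi^\top QK^\top\mu_j-\xi^\top QK^\top\xi .$$
Put $B=\sigma\max\{\|Q\|_{\rm op},\|K\|_{\rm op}\}$. Then $B\lesssim\sigma(\sigma_k\sqrt d+D)=(k+\sqrt{P/d})/h$.

The linear term is a centered Gaussian with standard deviation at most
$$B\|K^\top\mu_j\|\lesssim h^{-1}\big(k+\sqrt{P/d}\big)\big(k\sqrt{m+\iota}+\sqrt P\big)\lesssim\sqrt\zeta/h .$$

The quadratic term is $G^\top AG$, where $G$ is standard Gaussian and $A=\sigma^2QK^\top$. Since $A$ has rank at most $m$, we have $\|A\|_F\le\sqrt m\,B^2\lesssim\zeta/h^2$. Expanding about $(Q_0,K_0)$ gives
$$|\operatorname{tr}A|\lesssim\sigma^2\big(\sigma_k^2d\sqrt m+\sigma_kdD+D^2\big)\le k^2\sqrt m+k\sqrt P+P/d=o(1).$$

The Gaussian tail bound and the Hanson–Wright inequality now show that $\Lambda_2\ge-1$, except with probability $4e^{-ch^2/\zeta}$. In that case $a\ge\varphi(-1)>1/4$, whatever the signal query does. So $\hat yf(X)\le0$ forces $|\langle w,\xi\rangle|\ge V/8$. Apply the Gaussian tail bound once more, and use $\mathrm{Err}\le\alpha+\mathbb P(\hat yf(X)\le0)$. $\square$

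### 5.3 Key Technique 3: Coarse Update Rules

It remains to make $V$ positive and keep it so. For this, an upper bound on the speed of attention suffices. Define
$$s_t=\eta\lambda\sum_{r<t}\max_ig_i^{(r)}\le\nu\tau_t .$$

**Lemma 5.4.** For every $t$, we have $U_t\le U_0+4s_t$, $\|w_t-w_0\|\lesssim\tau_tD$, and
$$|a_i^{(t)}-1|\lesssim\min\{\beta,\zeta\sqrt\iota\}+\beta\big(e^{4s_t(U_0+4s_t)}-1\big).$$

*Proof.* Every token $x$ satisfies
$$\frac1N\sum_i\big(|\langle x,\mu_{\hat y_i}\rangle|+|\langle x,\xi_i\rangle|\big)\le\lambda+O(\omega)\le2\lambda. \tag{5}$$
With (3), this gives $U_{t+1}\le U_t+4(s_{t+1}-s_t)$ and $\|\nabla_wL_S\|^2\lesssim\lambda$. The first two claims follow, using $\lambda D^2\ge1$.

Write $\Delta_i=\mu_{\hat y_i}-\xi_i$ and $c_{il}=g_iy_i\langle w,\Delta_i\rangle\varphi'(\Lambda_{il})$, so that $|c_{il}|\le g_iU_t/2$. Then
$$-\nabla_QL_S=\frac1N\sum_{i,l}c_{il}\,x_{il}\Delta_i^\top K,\qquad-\nabla_KL_S=\frac1N\sum_{i,l}c_{il}\,\Delta_ix_{il}^\top Q .$$
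Let $M_t$ be the largest norm among the vectors $Q_t^\top x$ and $K_t^\top x$, over all tokens. By (5), each of these vectors moves by at most $2U_tM_t(s_{t+1}-s_t)$ in one step.

Its total displacement is thus at most $M_0(e^{2s_t(U_0+4s_t)}-1)$. Each logit therefore changes by at most $2M_0^2(e^{4s_t(U_0+4s_t)}-1)$. Finally, $M_0^2\lesssim\beta$, the initial logits are bounded in Lemma A.1, and $|a_i-1|\le(|\Lambda_{i1}|+|\Lambda_{i2}|)/4$. $\square$

Put $e_i=y_i\hat y_i$. By (3),
$$w_t=w_0+\sum_{j=\pm1}\gamma_j\frac{j\mu_j}{\mu^2}+\sum_i\rho_i\frac{y_i\xi_i}{\sigma^2d},$$
where the coefficients start at zero and have increments

$$
\gamma_j^{(t+1)}-\gamma_j^{(t)}=\frac{\eta\mu^2}N\sum_{\hat y_i=j}e_ig_ia_i,\qquad\rho_i^{(t+1)}-\rho_i^{(t)}=\frac{\eta\sigma^2d}N\,g_ib_i. \tag{6}
$$

In particular, $|\gamma_j|\le2s_t\mu^2/\lambda$ and $0\le\rho_i\le2s_t/(1+N\,\mathrm{SNR}^2)$. The updates add tokens to $w$ with total absolute weight at most $2\nu\eta t$. Near-orthogonality of the tokens therefore gives

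$$
j\langle w_t-w_0,\mu_j\rangle=\gamma_j+O(\omega\eta t),\qquad y_i\langle w_t-w_0,\xi_i\rangle=\rho_i+O(\omega\eta t). \tag{7}
$$

For $t\le T_3$, (4) then yields

$$
z_i=e_ia_i\gamma_{\hat y_i}+b_i\rho_i+o(1). \tag{8}
$$

Appendix B assembles these facts.

## Conclusion

The main theorem of ZWLL is false as printed. A corrected version follows from a descent inequality, a Gaussian estimate for one test logit, and a coarse bound on the speed of attention. We leave open whether flipped labels can be handled at the larger initialization of Case A.

## A Basic Inequalities

Besides the Gaussian tail bound and Hoeffding's inequality, we use two results from Vershynin (2018, Theorems 4.4.5 and 6.2.1).

- A $d\times m$ standard Gaussian matrix with $m\le d$ has operator norm $O(\sqrt d)$ with probability at least $1-2e^{-d}$.
- (Hanson–Wright) For a standard Gaussian vector $G$, a square matrix $A$ and $u>0$,
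$$\mathbb P(|G^\top AG-\operatorname{tr}A|>u)\le2\exp\big(-c\min\{u^2/\|A\|_F^2,\ u/\|A\|_{\rm op}\}\big).$$

A *group* is the set of samples with a given value of $(\hat y_i,y_i)$.

**Lemma A.1.** With probability at least $1-\delta$, the following hold for all tokens $x,x'$.

1. Distinct tokens have inner product $O(\omega)$, and $\|\xi_i\|^2=\sigma^2d+O(\omega)$. In particular, $\|x\|\lesssim R$.
2. $|\langle w_0,x\rangle|\lesssim\sigma_v\|x\|\sqrt\iota$ and $\|w_0\|\lesssim\sigma_v\sqrt d$.
3. $\|Q_0^\top x\|^2,\|K_0^\top x\|^2\lesssim\beta$ and $|x^\top Q_0K_0^\top x'|\lesssim\min\{\beta,\zeta\sqrt\iota\}$.
4. $\|Q_0\|_{\rm op},\|K_0\|_{\rm op}\lesssim\sigma_k\sqrt d$ and $|\operatorname{tr}Q_0K_0^\top|\lesssim\sigma_k^2d\sqrt m$.
5. Each clean group has size $N((1-\alpha)/2+o(1))$. Each flipped group has size $N(\alpha/2+o(1))$, and is empty if $\alpha=0$.

*Proof.* The norm bounds follow from the two quoted results, and item 5 from Hoeffding's inequality. Each remaining quantity is a centered Gaussian once one factor is conditioned on. Its size is therefore at most $O(\sqrt\iota)$ times its standard deviation.

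In item 3 that deviation is $O(k^2\sqrt{m+\iota})=O(\zeta)$, and the alternative bound $\beta$ is Cauchy–Schwarz. In item 4 it is $O(\sigma_k^2\sqrt{dm})$, and $\iota\le d$. Take a union bound over $O(N^2)$ events. $\square$

*Proof of (4).* The first line follows from item 5 and
$$\chi/\lambda\le(1+N\,\mathrm{SNR}^2)/\lambda=\epsilon D^2 .$$
Item 1 gives $P/\sqrt d\le\epsilon/N$, so items 2 and 7 give $\zeta\iota\le2/C$. Next, $\zeta\sqrt d\ge1$ and $\beta\le\zeta\sqrt{m+\iota}$, so $1+\beta\lesssim\zeta\sqrt d$. Consequently,
$$\frac{\omega D^2}{\tau_*}=\frac{Nh}\epsilon\sqrt{\frac{\iota(1+\beta)}d}\lesssim\sqrt{\zeta\iota}=o(1).$$
Item 6 gives $U_0=o(\tau_*)$. Finally, $\omega\le\lambda\omega D^2=o(\lambda)$. $\square$

## B Upper Bounds for Benign Overfitting

We apply Lemma 5.2 using the directions
$$u_\mu=\frac{\mu_+-\mu_-}{\mu^2},\qquad u_\xi=\sum_i\frac{y_i\xi_i}{\sigma^2d}.$$
By Lemma A.1 and (4),
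$$y_i\langle u_\xi,\xi_i\rangle=1+o(1),\qquad\langle u_\xi,\mu_j\rangle=o(1),\qquad\|u_\xi\|^2\lesssim(1+N\,\mathrm{SNR}^2)/\lambda .$$
If $N\,\mathrm{SNR}^2=\Omega(1)$, then also
$$j\langle u_\mu,\mu_j\rangle=1,\qquad\langle u_\mu,\xi_i\rangle=o(1),\qquad\|u_\mu\|^2\lesssim1/\lambda .$$

In each case we prove the loss bound of Lemma 5.2, together with the following alternative. There is a constant $\vartheta>0$ such that, for each $j$ and each $t<T_3$,

$$
\gamma_j^{(t+1)}\ge\frac\vartheta2\qquad\text{or}\qquad\gamma_j^{(t+1)}-\gamma_j^{(t)}\ge\frac{c\eta\mu^2}N\sum_{\hat y_i=y_i=j}g_ia_i. \tag{9}
$$

### B.1 Training in Case A

Here every $e_i=1$, so (6) gives the second alternative in (9). Thus $\gamma_j\ge0$, and $z_i\ge-o(1)$ by (8). For $u=u_\mu+u_\xi$,
$$y_i\langle u,a_i\mu_{\hat y_i}+b_i\xi_i\rangle=a_i+b_i+o(1)=2+o(1),$$
whatever the attention weights are. So Lemma 5.2 applies up to time $T_3$.

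### B.2 Training in Case B

This subsection holds under either hypothesis on $N\,\mathrm{SNR}^2$. Fix a constant $\vartheta\in(0,1)$ such that $e^{5\nu\vartheta}\alpha/(1-\alpha)\le1-c$. We prove the following by induction for $t\le T_3$.

- (H1) $s_t\le C_2\chi\log(e/\epsilon)$.
- (H2) $\rho_i\le\rho_{i'}+\vartheta$ whenever $\hat y_i=\hat y_{i'}$ and $e_i\ge e_{i'}$.
- (H3) $\gamma_+,\gamma_-\ge0$.

All three hold at time zero. Assume that they hold through time $t<T_3$. By (H1), Lemma 5.4 and the Case B condition, $(1+s_t)|a_i-1|=o(1)$. Hence (8) simplifies to
$$a_i,b_i=1+o(1),\qquad z_i=e_i\gamma_{\hat y_i}+\rho_i+o(1). \tag{10}$$

By (H2), margins within a group differ by at most $2\vartheta$. Every nonempty group has $\Omega(N)$ members, and $L_S\le1$. It follows that $z_i\ge-O(1)$ and $\max_ig_i\lesssim L_S$. On this range of margins, the derivative of $\log g_i$ with respect to $z_i$ lies in $[-\nu,-c]$.

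*Step for (H1).* Take $u=u_\mu$ if $\alpha=0$ and $N\,\mathrm{SNR}^2=\Omega(1)$. Otherwise take $u=u_\xi$. By (10), Lemma 5.2 applies through time $t+1$. Therefore
$$s_{t+1}\lesssim\eta\lambda\sum_{r\le t}(1+c\tau_r/\chi)^{-1}\lesssim\chi\log(e/\epsilon).$$
The constant here does not depend on $C_2$, which has entered only $o(1)$ terms. Choose $C_2$ larger than this constant.

*Step for (H2).* One step changes each $\rho_i$ by $o(1)$, so only a gap $\rho_i-\rho_{i'}>\vartheta/2$ needs attention. In that case, (10) and (H3) give $z_i-z_{i'}\ge\vartheta/3$. Then $g_i\le e^{-c\vartheta/3}g_{i'}$, so $g_ib_i\le g_{i'}b_{i'}$. By (6), the gap does not grow.

*Step for (H3) and (9).* One step changes $\gamma_j$ by $o(1)$. So if $\gamma_j>\vartheta$, the first alternative in (9) holds.

Suppose instead that $\gamma_j\le\vartheta$. Let $i$ be a clean sample and $i'$ a flipped sample, both with signal $\mu_j$. By (10) and (H2), $z_i-z_{i'}\le4\vartheta$, so $g_{i'}a_{i'}\le e^{5\nu\vartheta}g_ia_i$. The ratio of flipped to clean samples is $\alpha/(1-\alpha)+o(1)$. By the choice of $\vartheta$, the flipped terms in (6) cancel at most a fixed fraction, less than one, of the clean terms. This is the second alternative in (9).

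Either alternative preserves (H3), which completes the induction.

### B.3 Proof of Theorem 4.2

*Training loss.* In both cases, $L_S(\theta_t)\le(1+c\tau_t/\chi)^{-1}$ for $t\le T_3$. This $c$ does not depend on $C_1$, which affects only how large $C$ must be. Taking $C_1\ge1/c$ gives $L_S(\theta_{T_3})\le\epsilon$.

*Signal.* Put $v_t=\min\{\tau_t,\tau_*\}$. Since $\beta\tau_*^2\le1$ and $U_0\le\tau_*$, Lemma 5.4 gives a constant $c_0>0$ such that $a_i\ge1/2$ and $g_i\gtrsim1$ whenever $\tau_t\le c_0\tau_*$.

The lower bound on the increment in (9) is thus $\Omega(\eta\lambda)$ during this period, and it is always nonnegative. By induction, $\gamma_j^{(t)}\gtrsim v_t$ for all $t\le T_3$, again with a constant independent of $C_1$.

By (4), $\omega\eta t$ is both $o(\tau_t)$ and $o(\tau_*)$. For $t>T_1$, we also have $\sigma_v\mu\sqrt\iota\le\min\{\tau_t/C_1,\tau_*/C\}$. So for $C_1$ large enough, (7) gives $V\gtrsim v_t$ on $(T_1,T_3]$.

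*Test error.* Lemmas 5.1 and 5.4 give
$$\|w_t\|\lesssim\sigma_v\sqrt d+D\min\{\tau_t,1\}.$$
Moreover, $v_t\ge\tau_*\min\{\tau_t,1\}$, and
$$\frac{\tau_*^2}{\sigma^2D^2}=\frac{h^2d}{P(1+\beta)}\gtrsim\frac{h^2\sqrt d}{P\zeta}\ge\frac{h^2}\zeta .$$
Lemma 5.3 therefore yields one bound for all $T_1<t\le T_3$:

$$
\mathrm{Err}(\theta_t)\le\alpha+C'\exp\Big(-c\min\Big\{\frac{v_t^2}{\sigma_v^2\sigma^2d},\frac{h^2}\zeta\Big\}\Big). \tag{11}
$$

By item 6 and (4), the minimum in (11) is at least $\frac C2\iota h^2\min\{\tau_t,1\}^2$. The three phases follow.

- Phase 1 holds because $\mathrm{Err}\le1$.
- In Phase 2, $\tau_t\le1$, so $h^2\tau_t^2\ge\mathrm{SNR}^2\eta^4\mu^8t^4$. Also $t^4\ge(t-T_1)^2(t-T_1-1)^2$.
- In Phase 3, $v_t=\tau_*$ and $\tau_t\ge1$. This gives both stated inequalities for $C$ large. $\square$

## C Test Loss under Harmful Overfitting

*Proof of Theorem 4.3.* Appendix B.2 gives the training loss bound and (H1). By (6) and (7),
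$$|\langle w_t,\mu_j\rangle|\le2s_t\mu^2/\lambda+o(1)\lesssim N\,\mathrm{SNR}^2\log(e/\epsilon)+o(1).$$
For a fresh noise vector,
$$\mathbb E|\langle w_t,\xi\rangle|\le\sigma\|w_t\|\lesssim\sigma_vR+\sqrt{P/d}=o(1).$$
Now use $a,b\le2$ and $|\ell(z)-\log2|\le|z|$. $\square$

## D Counterexamples

We prove Proposition 4.4. For parts 1 and 2, take $\mathrm{SNR}=1$, $m=1$, $\epsilon$ small, $N\ge1/\epsilon$ large, and $d=\lceil(N/\epsilon)^4\rceil$. For sufficiently small $\eta,\sigma_k,\sigma_v$, both ZWLL's assumptions and ours hold.

**Part 1.** We first show that $p(\theta)=\mathbb P(\hat yf(X)<0)$ is positive whenever $w\ne0$. Take $x_1=\mu_+$.

- If $\langle w,\mu_+\rangle\le0$, then $f<0$ at $\xi=-w$.
- Otherwise take $\xi=-4\mu_+$. Then $\Lambda_2=-4\Lambda_1$, so one logit is nonpositive. Hence $a\le3/2$ and $b\ge1/2$, and $f=\nu(a-4b)\langle w,\mu_+\rangle<0$.

Since $f$ is continuous and the Gaussian has full support, $p(\theta)>0$.

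By Fatou's lemma, $p$ is lower semicontinuous. It is also unchanged by positive scaling of $w$. So it has a positive infimum over all $w\ne0$ and all $(Q,K)$ in any compact set. Furthermore, $\mathrm{Err}\ge\alpha+(1-2\alpha)p$, and $\mathrm{Err}=1$ when $w=0$.

Fix an integer $t\in[T_2+1,T_3]$, with ZWLL's times. Write $w_0=\sigma_vG$, and condition on the data and on $G,Q_0,K_0$. The iterate $\theta_t$ is continuous in $\sigma_v\in[0,1]$. Hence $\mathrm{Err}(\theta_t)-\alpha$ has a positive lower bound independent of $\sigma_v$.

The exponential term in (2) tends to zero as $\sigma_v\to0$. By dominated convergence, the probability that (2) holds tends to zero. For $\alpha=0$ this also refutes (2) read as a bound on the logistic loss, because $L_{\mathcal D}\ge(\log2)\,\mathrm{Err}$.

**Part 2.** Work on the event of Lemma A.1. At the first step after $T_2$, we have $\tau_t=O(1)$. Lemma 5.4 gives $|z_i|=O(1)$, so $L_S\ge c$ with $c$ independent of $\epsilon$.

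Now let $\alpha>0$. Up to the printed $T_3$, we have $\tau_t=O(1/\epsilon)=O(N\,\mathrm{SNR}^2)$. By (6) and (7), $|\langle w_t,\xi_i\rangle|=O(1)$ for every $i$. One of the two groups with signal $\mu_+$ has $y_i\langle w_t,\mu_+\rangle\le0$. Its $\Omega(N)$ members all have $z_i\le O(1)$, so again $L_S\ge c$. Choose $\epsilon<c$.

**Part 3.** Take $\alpha=0$, with $\mathrm{SNR}$ large and $\eta\mu^2$ small. Choose $N$ and $d$ to satisfy ZWLL's first two conditions. At $t=\lfloor T_2\rfloor$, their Phase 2 bound is $\exp(O(1)-\Omega(\mathrm{SNR}^2))<1/4$.

By (3), $\|w_t-w_0\|\le2\nu\eta t\max_x\|x\|$, whatever $\sigma_v$ is. So $\mathbb P(\langle w_t,\mu_+\rangle<0)\to1/2$ as $\sigma_v\to\infty$. Fix $\sigma_v$ for which this probability exceeds $1/3$. On that event, every test input with $\hat y=1$ and $\langle w_t,\xi\rangle\le0$ is misclassified, so $\mathrm{Err}\ge1/4$.

It remains to satisfy (1). Multiply all tokens by a factor $\kappa$, divide $\sigma_v$ and $\sigma_k$ by $\kappa$, and divide $\eta$ by $\kappa^2$. This changes neither the outputs along the trajectory nor the Phase 2 claim. For large $\kappa$, (1) holds. $\square$
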